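# On the total weight in excess life models: root-$n$ estimation from the time to the second renewal

Claude

*Autonomous unpublished manuscript*

**Abstract:** From each of $n$ independent stationary renewal processes only the waiting time to the $k$th renewal is recorded, with $k$ known. The mean lifetime $W$ is the total weight of this biased model. For $k=1$, the usual excess life model, no estimator of $W$ is $\sqrt n$-consistent for all smooth lifetime densities. For every $k\ge2$ we give an estimator without tuning parameters that is $\sqrt n$-consistent and asymptotically normal for every lifetime distribution on $(0,\infty)$ with finite mean. If $k$ is replaced by an independent bounded random index $K$ with known law, $\sqrt n$-consistency for all these distributions is possible exactly when $(1-z)Ez^{K-1}$ has a critical point in $(0,1)$. Under regularity, tail and nondegeneracy conditions we find the information bound for $W$. For $k\ge2$ we also obtain confidence intervals valid for every $n$, and a moment-density estimator with the pointwise minimax rate $n^{-2/(2k+3)}$ over densities with bounded mean and second derivative, bounded below at the origin if $k\ge3$.

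## 1. Introduction and preliminaries

A biased sample reveals a distribution only after the total weight has been found. Mnatsakanov and Ruymgaart [11] estimate a lifetime density $f$, with cdf $F$ and $S=1-F$, from observations with density $g=W^{-1}wf$. They estimate the moments $\mu_j$ of $F$ at the rate $\sqrt n$ and substitute them in an inversion formula. Their example with unknown weight function is the excess life of a stationary renewal process, for which

$$g(y)=\frac{S(y)}{W},\qquad W=\mu_1=\frac1{g(0)}.\tag{1.1}$$

Their theorems for (1.1) take $W$ as known, and they leave open the rates for $W$ and $f$.

The difficulty is that $W$ is a boundary value of a density; see Woodroofe and Sun [18], van Es *et al.* [16] and Kulikov and Lopuhaä [8]. Since $\mu_j=jW\int y^{j-1}g(y)\,dy$, every moment inherits it. The $\sqrt n$-theory of Vardi and Zhang [17] and Asgharian and Wolfson [1] requires a positive proportion of complete lifetimes. Even with complete length-biased lifetimes, the estimator of Cox [5] needs $\int x^{-1}dF(x)<\infty$ for this rate; see Gill and Keiding [6].

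We show that the difficulty disappears if the recorded time ends at the *second* renewal, although neither the first renewal nor any complete lifetime is then observed.

Throughout, $F(0)=0$ and $W<\infty$. Let $R$ have density (1.1), let $X_1,X_2,\dots$ have cdf $F$, and let $K$ be a bounded positive integer variable with known law, all independent. We observe $n$ independent copies $Y_1,\dots,Y_n$ of

$$Y=R+X_1+\dots+X_{K-1}.\tag{1.2}$$

From now on $g$ and $G$ denote the density and cdf of $Y$. The main case is $K\equiv k$. A random $K$, whose values are not observed, allows for missed renewals. For $k=2$ our starting point is the identity

$$\frac1W=4\max_{s>0}\ s\,Ee^{-sY},\tag{1.3}$$

valid for every $F$. The location of the maximum depends on $F$, but its height depends on $W$ alone.

In Section 3 this yields, for $k\geq 2$, asymptotically normal estimators of $W$ and, when $\mu_{2j-1}<\infty$, of $\mu_j$. It also yields confidence intervals for $W$ that are valid for all $F$ and have length $O_p(n^{-1/2})$ at each $F$. No such intervals exist for direct, length-biased or excess life samples. In Section 4 we show, under conditions (A1)–(A3) below, that identities like (1.3) at finitely many complex points carry all the information about $W$. In Section 5 we determine exactly which laws of $K$ permit $\sqrt n$-estimation for all $F$. Section 6 treats $f$ itself under the smoothness assumption of [11]. There $k=2$ loses nothing in rate compared with $k=1$.

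The Laplace transform of (1.2) is classical (Cox [4]). Estimation of an intensity from the distance to a nearby event is also an old problem; see Moore [12] for Poisson patterns and Patil *et al.* [13] for a nonparametric method based on a density at zero. Fixing an unknown constant at a root of a transform is a familiar device in queueing theory, and nonlinear inversion of transforms occurs in decompounding (Buchmann and Grübel [3]). We know of no earlier statistical use of (1.3). All our results depend on the lifetimes being iid.

## 2. Construction of the estimators and assumptions

Write $\mathcal L$ for the Laplace transform, and put

$$L(s)=Ee^{-sX_1},\quad \gamma(s)=Ee^{-sY},\quad \Phi(s)=s\gamma(s),\quad \psi(z)=(1-z)Ez^{K-1}.$$

The polynomial $\psi$ is known, and $\psi'(1)=-1$. Since $Ee^{-sR}=\{1-L(s)\}/(Ws)$,

$$\Phi(s)=\frac{\psi(L(s))}{W}.\tag{2.1}$$

As $s$ runs through $(0,\infty)$, $L(s)$ decreases from $1$ to $0$. Hence $\sup\Phi=W^{-1}\max_{[0,1]}\psi$, so $G$ determines $W$. Inverting $\psi$ near $1$ then gives $L$ near $0$, so $G$ determines $F$.

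For $k=1$ the supremum is approached as $s\to\infty$, and we recover $W=1/g(0)$. For $K\equiv k\ge2$ the function $\psi(z)=z^{k-1}(1-z)$ is maximal at

$$z_*=\frac{k-1}{k},\qquad\text{with}\quad \psi_*=\psi(z_*)=\frac{(k-1)^{k-1}}{k^k}.$$

Thus $\Phi'>0$ on $[0,s_*)$ and $\Phi'<0$ on $(s_*,\infty)$, where $L(s_*)=z_*$. The maximum of $\Phi$ is $M=\psi_*/W$. Define

$$\hat\gamma(s)=\frac1n\sum_{i=1}^ne^{-sY_i},\quad \hat\Phi(s)=s\hat\gamma(s),\quad \hat M=\max_{s\ge0}\hat\Phi(s),\quad \hat W=\frac{\psi_*}{\hat M}.\tag{2.2}$$

The function $x\mapsto\hat\Phi(1/x)$ is the moment-density estimator of $g$ in [11, (5.2)] with $\alpha=1$. So $\hat W$ uses only the peak height of the crudest member of that family.

To estimate $f$, let $\hat L(s)$ be the root in $(0,z_*]$ of $\psi(z)=\hat W\hat\Phi(s)$. It exists for $s>0$ by (2.2). For a positive integer $\alpha$ and $x>0$ put

$$\hat f_\alpha(x)=\frac{(-1)^{\alpha-1}}{(\alpha-1)!}\Big(\frac\alpha x\Big)^{\alpha}\hat L^{(\alpha-1)}\Big(\frac\alpha x\Big),\tag{2.3}$$

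with the value $0$ if the derivative does not exist.

Let $G_n$ be the empirical cdf and $D_n=\sup|G_n-G|$. As functions of $y$, $e^{-sy}$ and $(1-sy)e^{-sy}$ have total variation at most $1$ and $2$. Therefore

$$|\hat\Phi(s)-\Phi(s)|\le sD_n,\qquad|\hat\Phi'(s)-\Phi'(s)|\le2D_n,\qquad s\ge0.\tag{2.4}$$

We use the inequalities of Dvoretzky–Kiefer–Wolfowitz–Massart [10] and of Daniels (see [14, Chapter 9]):

$$P(\sqrt nD_n>t)\le2e^{-2t^2},\qquad P(G_n\le\lambda G\text{ everywhere})\ge1-\lambda^{-1},\tag{2.5}$$

for $t>0$ and $\lambda>1$.

The following conditions are assumed in Section 4 only. Let $r\ge0$ be the order of the zero of $\psi'$ at the origin. For $K\equiv k$ we have $r=\max(k-2,0)$.

**(A1)** $f$ is continuous and positive on $(0,\infty)$. There is a weight $\omega(y)=e^{by}\omega_0(y)$, $b\ge0$, such that

$$\inf_yS(y)\omega^2(y)>0,\qquad\int\omega f<\infty,\qquad Ee^{tX_1}<\infty\ \text{ for all }t<2b.$$

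Here $\omega_0$ is continuous and nondecreasing, $\omega_0(0)=1$, $\omega_0(x+y)\le\omega_0(x)\omega_0(y)$, and $\log\omega_0(y)=o(y)$ as $y\to\infty$.

**(A2)** If $r\ge1$, then $f$ is absolutely continuous on $[0,\infty)$, $f(0)>0$ and $\int\omega|f'|<\infty$.

**(A3)** $\psi'(L(s))\ne0$ on the line $\operatorname{Re}s=-b$.

Condition (A1) allows exponential and heavy tails. It excludes tails lighter than every exponential.

## 3. The asymptotic normality of $\hat W$

In this section $K\equiv k\ge2$, and $F$ is any distribution on $(0,\infty)$ with finite mean.

**Theorem 3.1.** *As $n\to\infty$,*

$$\frac{\hat W}{W}-1=\frac1n\sum_{i=1}^n\Big\{1-\frac{e^{-s_*Y_i}}{\gamma(s_*)}\Big\}+o_p(n^{-1/2}).\tag{3.1}$$

*Consequently $\sqrt n(\hat W/W-1)\to_d\mathrm{Normal}(0,V)$, where $V=\gamma(2s_*)/\gamma^2(s_*)-1$.*

*Proof.* Fix $\lambda>1$ and choose $T$ with $\lambda L(T)\le\psi_*/2$. Then $T>s_*$. On the event $G_n\le\lambda G$ we have, for $s\ge T$,

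$$\hat\Phi(s)=s^2\int_0^\infty e^{-sy}G_n(y)\,dy\le\lambda\Phi(s)\le\frac{\lambda L(s)}W\le\frac M2.$$

On $[0,T]$ we have $|\hat\Phi-\Phi|\le TD_n$. Hence

$$P\big(\sqrt n|\hat M-M|>Tt\big)\le\lambda^{-1}+2e^{-2t^2}.\tag{3.2}$$

Since $\lambda$ is arbitrary and $\Phi$ has a unique maximum, these bounds also show that a maximizer $\hat s$ of $\hat\Phi$ tends to $s_*$ in probability. Now

$$(\hat\Phi-\Phi)(s_*)\le\hat M-M\le(\hat\Phi-\Phi)(\hat s).$$

By (2.4) the outer terms differ by at most $2D_n|\hat s-s_*|=o_p(n^{-1/2})$. Thus $\hat M/M=\hat\gamma(s_*)/\gamma(s_*)+o_p(n^{-1/2})$, which gives (3.1). The summands there are bounded, so the central limit theorem applies. □

For a Poisson process, $V=(1-k^{-2})^{-k}-1$. At $k=2$ this is $7/9$. The corresponding value for the mean of $n$ directly observed lifetimes is $1$.

Put $T_l=X_1+\dots+X_l$. Since $Wg(y)=P(T_{k-1}\le y<T_k)$,

$$jW\,EY^{j-1}=ET_k^j-ET_{k-1}^j=\mu_j+Q_j(\mu_1,\dots,\mu_{j-1}),\tag{3.3}$$

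where $Q_j$ is a known polynomial. For $k=2$ it is $\sum_{l=1}^{j-1}\binom jl\mu_l\mu_{j-l}$.

**Corollary 3.1.** *Define $\hat\mu_1=\hat W$ and, recursively,*

$$\hat\mu_j=\frac{j\hat W}n\sum_{i=1}^nY_i^{j-1}-Q_j(\hat\mu_1,\dots,\hat\mu_{j-1}).$$

*If $\mu_{2J-1}<\infty$, then $\sqrt n(\hat\mu_j-\mu_j)_{j\le J}$ has a centered normal limit.*

*Proof.* By (3.3), $EY^{2J-2}<\infty$. Apply (3.1), the multivariate central limit theorem and the delta method. □

For a confidence interval, fix $\delta\in(0,1)$. Put $\varepsilon_n=\{\log(2/\delta)/(2n)\}^{1/2}$ and $\Phi^\pm(s)=\hat\Phi(s)\pm s\varepsilon_n$, and let

$$\tau=\inf\Big\{s\geq 0:\Phi^+(s)<\max_{0\le t\le s}\Phi^-(t)\Big\},\qquad M^\pm=\sup_{0\le s\le\tau}\Phi^\pm(s).$$

We use the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

**Theorem 3.2.** *For every $n$ and every $F$, the interval $[\psi_*/M^+,\psi_*/M^-]$ contains $W$ with probability at least $1-\delta$. For each $F$ its length is $O_p(n^{-1/2})$.*

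*Proof.* With probability at least $1-\delta$ we have $\Phi^-\le\Phi\le\Phi^+$. On this event, $\Phi^+(s)<\Phi^-(t)$ with $t\le s$ implies $\Phi(s)<\Phi(t)$, and so $s>s_*$. Hence $\tau\ge s_*$ and $M^-\le M\le M^+$.

By (2.4), with probability tending to one, $\hat\Phi$ increases on $[0,s_*/2]$ and $\Phi^+(2s_*)<\Phi^-(s_*)$. Then $s_*/2\le\tau\le2s_*$. It follows that $M^+-M^-\le4s_*\varepsilon_n$ and $M^-\ge\Phi(s_*/2)-o_p(1)$. □

**Remark 3.1.** For a direct sample, an upper confidence limit valid for all $F$ is infinite with probability at least $1-\delta$, by the argument of Bahadur and Savage [2]. For length-biased and excess life samples the lower limit fails instead. Indeed, replace $F$ by the mixture with weight $q$ on $F$ and $1-q$ on the point $\eta$. As $\eta\downarrow0$, the sampled law tends in total variation to that under $F$, while the mean tends to $qW$. Letting $q\downarrow0$ shows that a valid nonnegative lower limit equals zero with probability at least $1-\delta$.

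## 4. The information bound for $W$

Let $K$ be general and assume (A1)–(A3). We consider the paths

$$f_t=f-tu',\qquad u\in C_c^\infty(0,\infty)\text{ real},\tag{4.1}$$

which consist of densities for small $|t|$ and have means $W_t=W+t\int u$. Regularity of an estimator refers to these paths; see van der Vaart [15, Chapter 25].

Let $s_1,\dots,s_d$ be the zeros of $\psi'(L(s))$ in $\operatorname{Re}s>-b$, with multiplicities $m_1,\dots,m_d$. The proof below shows that there are finitely many. Put

$$\mathcal N=\operatorname{span}\{y^le^{-s_jy}:\ 1\le j\le d,\ 0\le l<m_j\}.$$

By (A1), $Ee^{tY}<\infty$ for $t<2b$, so $\mathcal N\subset L^2(G)$. Let $\chi_*$ be the projection of the constant $1$ on $\mathcal N$. It is real, because $\mathcal N$ is closed under conjugation. Put $\rho=E\chi_*(Y)=E\chi_*^2(Y)$.

**Theorem 4.1.** *Under (A1)–(A3), $\rho>0$ if and only if $\psi(L(s_j))\ne0$ for some $j$.*

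*(a) If $\rho>0$, the efficient influence function for $\log W$ is $1-\chi_*/\rho$. For any regular estimator $U_n$ of $W$, the limit law of $\sqrt n(U_n/W-1)$ has $\mathrm{Normal}(0,\rho^{-1}-1)$ as a convolution factor.*

*(b) If $\rho=0$, there are paths (4.1) with $\int u=1$ and arbitrarily small Fisher information.*

*Proof. Step 1: the scores.* Let $\kappa$ be the signed measure with $\mathcal L\kappa=-\psi'(L)$. It is a polynomial in $F$ under convolution and has total mass $1$. Since $\omega$ is submultiplicative and $\int\omega f<\infty$, convolution with any such polynomial is bounded on $H=L^2(\omega^2dy)$. For $a>0$ and $y\ge a$,

$$Wg(y)\ge S(y)\,P(X_1+\dots+X_{K-1}\le a)\ge c_a\,\omega^{-2}(y),\tag{4.2}$$

with $c_a>0$. Hence $v\mapsto v/g$ is bounded from $\{v\in H:v=0\text{ on }[0,a]\}$ into $L^2(G)$.

By (2.1), $W_tg_t$ has transform $\psi(L-ts\mathcal Lu)/s$. So $W_tg_t$ is a polynomial in $t$, with constant term $Wg$ and linear coefficient $u*\kappa$. Each higher coefficient is a function in $C_c^\infty(0,\infty)$ convolved with a polynomial in $F$. Put $\xi_u=(u*\kappa)/(Wg)$. Then, in $L^2(G)$,

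$$\frac{g_t}g=1+t(\xi_u-E\xi_u)+O(t^2),\qquad\text{and}\qquad\frac d{dt}\log W_t\Big|_{t=0}=E\xi_u.\tag{4.3}$$

In particular the path is differentiable in quadratic mean, with score $\xi_u-E\xi_u$.

*Step 2: a factorization.* Let $\mathcal A$ be the algebra of functions $c+\mathcal Lh$ with $\int\omega|h|<\infty$. Such a function tends to $c$ as $|s|\to\infty$ in $\operatorname{Re}s\ge-b$. By Gelfand's theorem it is invertible in $\mathcal A$ if $c\ne0$ and it has no zero in this closed half-plane [7, Chapter 2, Section 4].

Put $\beta=b+1$. Under (A2), $(s+\beta)L=f(0)+\mathcal L(f'+\beta f)$. Thus, whether or not $r=0$, the function $(s+\beta)^r\mathcal L\kappa$ belongs to $\mathcal A$ and has $c\ne0$. Together with (A3), this shows that its zeros are finite in number.

Suppose that $A=c+\mathcal Lh\in\mathcal A$ vanishes at $\zeta$, with $\operatorname{Re}\zeta>-b$. Then

$$\frac{A(s)}{s-\zeta}=\mathcal Lh_1(s),\qquad h_1(x)=-\int_x^\infty e^{-\zeta(y-x)}h(y)\,dy.$$

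Since $\omega(x)\le e^{-b(y-x)}\omega(y)$ for $x\le y$, we have $\int\omega|h_1|<\infty$. So $A(s)(s+\beta)/(s-\zeta)$ lies in $\mathcal A$ and has the same constant $c$. Removing the zeros one at a time gives

$$\mathcal L\kappa(s)=\frac{P(s)B(s)}{(s+\beta)^{m+r}},\qquad P(s)=\prod_j(s-s_j)^{m_j},\quad m=\sum_jm_j,\tag{4.4}$$

with $B$ invertible in $\mathcal A$.

*Step 3: the complex span of the $\xi_u$ is dense in $\mathcal N^\perp$.* The transform of $u*\kappa$ vanishes to order at least $m_j$ at $s_j$. Hence $\xi_u\perp\mathcal N$.

Conversely, let $\chi\in L^2(G)$ satisfy $\int\chi\,(u*\kappa)\,dy=0$ for all $u\in C_c^\infty(0,\infty)$. Take $a>0$ and $v\in C_c^\infty(a,\infty)$, and define $u$ by

$$\mathcal Lu=(s+\beta)^{m+r}B^{-1}\mathcal Lv.$$

Then $u\in H$, $u$ vanishes on $[0,a]$, and $u*\kappa=P(d/dy)v$ by (4.4). Approximate $u$ in $H$ by functions in $C_c^\infty(a,\infty)$. By (4.2) we obtain $\int\chi\,P(d/dy)v\,dy=0$. So $\chi$ is a distributional solution of $P(-d/dy)\chi=0$ on $(0,\infty)$, that is, $\chi\in\mathcal N$.

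*Step 4: conclusion.* No $s_j$ is zero, because $\psi'(1)=-1$. If $\psi(L(s_j))\ne0$, then $Ee^{-s_jY}\ne0$ and so $\rho>0$. If $\psi(L(s_j))=0$, then $\Phi'=\psi'(L)L'/W$ shows that $\gamma$ vanishes to order at least $m_j+1$ at $s_j$. If this happens for every $j$, then $1\perp\mathcal N$ and $\rho=0$.

Let $\rho>0$. The function $1-\chi_*/\rho$ has mean zero, and its inner product with $\xi_u-E\xi_u$ is $E\xi_u$. By (4.3) it is an influence function for $\log W$. It equals $\xi-E\xi$ for $\xi=(1-\chi_*)/\rho\in\mathcal N^\perp$, so by Step 3 it lies in the closure of the scores. It is therefore efficient, and its variance is $\rho^{-1}-1$. The convolution theorem [15, Theorem 25.20] gives (a).

If $\rho=0$, Step 3 provides real $\xi_u$ tending to $1$ in $L^2(G)$. Their scores tend to $0$, while $\int u=WE\xi_u\to W$. Rescaling gives (b). □

**Corollary 4.1.** *Let $K\equiv k\ge2$ and assume (A1)–(A3). If $s_*$ is the only zero of $\psi'(L)$ in $\operatorname{Re}s>-b$, then $\hat W$ is efficient. These conditions hold for all $k\ge2$ if $f$ is a finite mixture of exponential densities or $f(y)=a(1+y)^{-a-1}$ with $a>1$. For $k=2$ they also hold for gamma densities with shape at most $5$.*

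*Proof.* The zero $s_*$ is simple, so $\chi_*/\rho=e^{-s_*y}/\gamma(s_*)$. Compare with (3.1) and use [15, Lemma 25.23].

In the first example take $\omega=e^{by}$, with $2b$ the smallest rate. In the second take $\omega=(1+y)^{a/2}$. Both densities are mixtures of exponentials, so in $\operatorname{Re}s\ge-b$ the function $L$ is nonreal off the real axis, and positive and decreasing on it. The zeros of $\psi'$ lie in $\{0,z_*\}$, so only $s_*$ remains.

For the gamma density with shape $a$ and unit scale take $\omega=(1+y)e^{y/2}$. Nonreal solutions of $(1+s)^a=2$ with $\operatorname{Re}s>-1$ exist only if $a>4$. For $4<a\le5$ they have real part $2^{1/a}\cos(2\pi/a)-1<-1/2$. □

Further zeros give further identities like (1.3), and these can be combined. Let $k=2$ and

$$\Omega_n=\{s:\ \operatorname{Re}s>-b+1/\log n,\ |s|<\log n\}.$$

Let $\hat s_j$ be those zeros of $\hat\Phi'$ in $\Omega_n$ for which $|\hat\Phi(\hat s_j)-\hat M|\le n^{-1/4}$. Choose complex $\hat c_j$ with sum $1$ that minimize $\sum_i|\sum_j\hat c_j\hat s_je^{-\hat s_jY_i}|^2$, and put

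$$\tilde W=\Big\{4\operatorname{Re}\sum_j\hat c_j\hat\Phi(\hat s_j)\Big\}^{-1}.$$

Set $\tilde W=\hat W$ if this is undefined. The construction uses the value of $b$, which is $0$ for heavy tails.

**Theorem 4.2.** *Let $K\equiv2$. Assume (A1) and (A3), with $b$ known, and suppose that the zeros $s_j$ are simple. Then $\tilde W$ is efficient, and $\sqrt n(\tilde W/W-1)\to_d\mathrm{Normal}(0,\rho^{-1}-1)$.*

*Proof.* With $\bar G=1-G$ we have

$$E|G_n-G|\le\min\{2\bar G,(\bar G/n)^{1/2}\}\le2\bar G^{2/3}n^{-1/3},$$

and $e^{by}\bar G^{2/3}(y)$ is bounded. Hence

$$\sup_{\Omega_n}|\hat\Phi-\Phi|\le\log^2n\int_0^\infty e^{(b-1/\log n)y}|G_n-G|\,dy=O_p(n^{-1/3}\log^3n).$$

Now $M-\Phi=M(2L-1)^2$. By (A3), this is bounded away from zero in $\operatorname{Re}s\ge-b$ outside small discs about the $s_j$. With probability tending to one, all selected points therefore lie in these discs.

We have $\Phi'(s_j)=0$ and $\Phi''(s_j)=-8ML'(s_j)^2\ne0$. By Rouché's theorem, each disc contains exactly one zero $\hat s_j$ of $\hat\Phi'$, with probability tending to one. Since $\hat\Phi'(s_j)=O_p(n^{-1/2})$, we obtain

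$$\hat s_j-s_j=O_p(n^{-1/2}),\qquad\hat\Phi(\hat s_j)=\hat\Phi(s_j)+O_p(n^{-1})=M+O_p(n^{-1/2}).$$

So each of these $d$ points is selected.

By the uniform law of large numbers, the empirical Gram matrix of the functions $\hat s_je^{-\hat s_jy}$ converges to the nonsingular Gram matrix of the $s_je^{-s_jy}$. Each of the latter has mean $M$. Hence the $\hat c_j$ converge to the coefficients of the element of $\mathcal N$ with mean $M$ and least norm, which is $M\chi_*/\rho$. It follows that $\tilde W/W-1$ is asymptotically linear with influence function $1-\chi_*/\rho$. □

## 5. When is $\sqrt n$-estimation possible?

**Theorem 5.1.** *For a bounded index $K$ with known law, the following are equivalent.*

1. *$\psi'$ has a zero in $(0,1)$.*
2. *There is an estimator $U_n$ such that $\sqrt n(U_n-W)$ has a centered normal limit for every $F$ on $(0,\infty)$ with finite mean.*
3. *There is an estimator $U_n$ such that $U_n-W=O_p(n^{-1/2})$ for every positive density in $C^\infty[0,\infty)$ that decays exponentially together with all its derivatives.*

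*Proof.* Assume 1. Let $z_0$ be the largest zero of $\psi'$ in $(0,1)$, and let $L(s_0)=z_0$. The function $\Phi'$ is continuous and positive on $[0,s_0)$. It is analytic at $s_0$, with a zero there of some finite order $q$. Hence $\Phi'(s)/(s_0-s)^q$ lies between two positive constants on $[0,s_0)$. Put

$$\eta_n=n^{-1/2}\log n,\qquad\tilde s=\inf\{s\ge0:\hat\Phi'(s)\le\eta_n\},\qquad U_n=\frac{\psi(z_0)}{\hat\Phi(\tilde s)}.$$

With probability tending to one, $2D_n\le\eta_n$. Then (2.4) gives $\tilde s\le s_0$ and $\Phi'(\tilde s)\le2\eta_n$. Therefore

$$s_0-\tilde s=O(\eta_n^{1/q}),\qquad\Phi(s_0)-\Phi(\tilde s)=O(\eta_n^{1+1/q})=o(n^{-1/2}).$$

By (2.4) again, $\hat\Phi(\tilde s)=\hat\Phi(s_0)+o_p(n^{-1/2})$. Since $\Phi(s_0)=\psi(z_0)/W$, statement 2 follows. Clearly 2 implies 3.

Suppose now that 1 fails. We first construct an open family of densities without information about $W$. Let $f_0(y)=J^{-1}\sum_{j=1}^J2^je^{-2^jy}$, with transform $L_0$. For $\operatorname{Re}s\ge-1$ we have $|2^j+s|\ge\max(2^{j-1},|s|)$, so that

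$$\sum_{j=1}^J\Big|\frac{2^j}{2^j+s}-1\{2^j>|s|\}\Big|\le6.$$

Hence $L_0(s)$ is within $6/J$ of $[0,1]$. Also $\operatorname{Re}L_0>0$ and $sL_0(s)\to f_0(0)$ as $|s|\to\infty$, so $|L_0(s)|\ge c/(1+|s|)$. Choose $J$ so large that $\psi'$ has no zero within $7/J$ of $[0,1]$, except possibly the origin.

Let $\mathcal D$ consist of the functions $f_0+v$, where $v\in C^\infty[0,\infty)$, $\int v=0$, all the seminorms $\|v\|_l=\sup_ye^{2y}|v^{(l)}(y)|$ are finite, and $\|v\|_0+\|v\|_1<\varepsilon$. It is a translate of an open subset of a Fréchet space, hence a Baire space. On $\operatorname{Re}s\ge-1$ we have $|\mathcal Lv(s)|\le C\varepsilon/(1+|s|)$. For small $\varepsilon$, every $f\in\mathcal D$ is therefore a positive density whose transform is nonzero and within $7/J$ of $[0,1]$ on this half-plane. So (A1)–(A3) hold with $\omega=e^y$, and $\rho=0$.

If 3 held, the sets

$$\mathcal D_N=\{f\in\mathcal D:\ P_f(\sqrt n|U_n-W_f|>N)\le\tfrac14\text{ for all }n\ge N\},\qquad N=1,2,\dots,$$

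would cover $\mathcal D$. They are closed by Fatou's lemma, since $W_f$ and $g\in L^1$ depend continuously on $f$. So some $\mathcal D_N$ has an interior point $f$.

By Theorem 4.1(b), choose a path through $f$ with $\int u=3N$ and Fisher information below $1/2$. For large $n$, the density $f_n=f-n^{-1/2}u'$ belongs to $\mathcal D_N$, and $W_{f_n}-W_f=3N/\sqrt n$. The definition of $\mathcal D_N$ forces the laws of the two samples to be at total variation distance at least $1/2$. By (4.3), however, their $\chi^2$-divergence is eventually below $e^{1/2}-1<1$, so the distance is below $1/2$. Thus 3 fails. □

**Corollary 5.1.** *In the excess life model (1.1), no moment $\mu_j$, $j\ge1$, has an estimator that is $\sqrt n$-consistent for all the densities in statement 3. If $K\in\{1,2\}$, statements 1–3 hold exactly when $P(K=2)>1/2$.*

*Proof.* In (1.1), $\psi'=-1$. A $\sqrt n$-consistent estimator of $\mu_j=jW\,EY^{j-1}$ would give one of $W$. If $K\in\{1,2\}$ and $P(K=2)=p$, then $\psi'(z)=2p-1-2pz$. □

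## 6. An application to moment-density estimation

Let $K\equiv k$, and fix $x>0$ and $B_0\ge2$. Let $\mathcal F_k$ be the class of densities $f\in C^2[0,\infty)$ with $|f''|\le B_0$ and $W\le B_0$. For $k\ge3$ we also require $f(0)\ge1/B_0$.

**Theorem 6.1.** *Let $k\ge2$ and $\alpha\sim n^{2/(2k+3)}$. Then, uniformly over $\mathcal F_k$,*

$$\hat f_\alpha(x)-f(x)=O_p\big(n^{-2/(2k+3)}\big).$$

*Proof.* All constants and $O_p$ terms are uniform over $\mathcal F_k$. Comparing $f$ with its tangent on unit intervals shows that $f$ and $f'$ are uniformly bounded. Thus $W\ge c$, and $L(s)\le C/s$ and $\gamma(s)\le Cs^{-k}$ for $s>0$. By (3.2), $\hat W-W=O_p(n^{-1/2})$.

Integration by parts gives $L(z)=f(0)/z+O(|z|^{-2})$ for $\operatorname{Re}z\ge1$. So there is a constant $\sigma\ge2$ such that, for $\operatorname{Re}z\ge\sigma$,

$$|L|\le\tfrac14,\qquad|\psi(L)|\le C|z|^{1-k},\qquad|\psi'(L)|\ge c|z|^{2-k}.\tag{6.1}$$

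For $k\ge3$ we also have $|\psi(L)|\ge c|z|^{1-k}$ there.

Put $p=\alpha/x$, so that $n\asymp p^{k+3/2}$. Let $\mathbb D$ be the disc $|z-p|\le p-\sigma$, and put

$$Z(z)=z^k(\hat\gamma-\gamma)(z),\qquad\Delta=\hat W\hat\Phi-W\Phi=(\hat W-W)\Phi+\hat Wz^{1-k}Z.$$

For $|z-p|<p$ we have $|z|^2\le2p\operatorname{Re}z$, and therefore

$$E|Z(z)|^2\le n^{-1}|z|^{2k}\gamma(2\operatorname{Re}z)\le Cp^k/n\le Cp^{-3/2}.\tag{6.2}$$

Cauchy's formula for $Z^2$ on $|z-p|=p-1$ gives $E\sup_{\mathbb D}|Z|^2\le Cp^{-1/2}$. Consequently $e(z)=|z|^{k-1}|\Delta(z)|$ tends to zero in probability, uniformly on $\mathbb D$.

When $\sup_{\mathbb D}e$ is small, the equation $\psi(\hat L)=\psi(L)+\Delta$ has an analytic solution on $\mathbb D$ with

$$\hat L-L=\frac{\Delta}{\psi'(L)}+O\Big(\frac{e^2(z)}{|z|}\Big).\tag{6.3}$$

For $k=2$ this follows from the quadratic formula. For $k\ge3$ write $\hat L=L(1+\theta)$ and apply the inverse function theorem, uniformly in $|L|\le1/4$, to

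$$(1+\theta)^{k-1}\Big(1-\frac{L\theta}{1-L}\Big)=1+\frac\Delta{\psi(L)}.$$

At real points this solution lies in $(0,1/2)$, so it agrees with the $\hat L$ of Section 2.

Let $f_\alpha(x)$ be (2.3) with $L$ in place of $\hat L$. As in [11], it is the mean of $f$ under a gamma law with mean $x$ and variance $x^2/\alpha$. Hence $|f_\alpha(x)-f(x)|\le B_0x^2/(2\alpha)$. By Cauchy's formula,

$$\hat f_\alpha(x)-f_\alpha(x)=-\frac1{2\pi i}\oint_{\partial\mathbb D}(1-z/p)^{-\alpha}(\hat L-L)(z)\,dz.$$

On $\partial\mathbb D$ the first factor has modulus $(1-\sigma/p)^{-\alpha}\le C$, and $\oint|z|^{-1}|dz|=O(\log p)$. By (6.2), the remainder in (6.3) contributes $O_p(p^{-3/2}\log p)$. By (6.1), the term $(\hat W-W)\Phi/\psi'(L)$ contributes $O_p(n^{-1/2}\log p)$. Both are $o_p(p^{-1})$.

What remains is $\hat Wn^{-1}\sum_i\{\Lambda(Y_i)-E\Lambda(Y)\}$. For $\alpha>k$, (6.1) allows us to move the contour to $z=\sigma+it$, which gives

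$$\Lambda(y)=\frac1{2\pi}\int_{-\infty}^\infty(1-z/p)^{-\alpha}\frac{ze^{-zy}}{\psi'(L(z))}\,dt.$$

Since $g\le1/W$, Plancherel's theorem yields

$$E|\Lambda(Y)|^2\le C\int(1+t^2/p^2)^{-\alpha}(1+|t|)^{2k-2}dt\le Cp^{k-1/2}.$$

For the last step, substitute $t=\sqrt p\,v$ and use $(1+v^2/p)^\alpha\ge(1+xv^2/k)^k$. The remaining term is therefore $O_p(p^{-1})$. □

**Theorem 6.2.** *Let $k\ge1$, and put $a_n=n^{-2/(2k+3)}$ for $k\ge2$ and $a_n=n^{-2/7}$ for $k=1$. There is $c>0$ such that, for all large $n$ and all estimators $U_n$,*

$$\sup_{f\in\mathcal F_k}P_f\big(|U_n-f(x)|\ge ca_n\big)\ge\tfrac14.$$

*Proof.* Put $r=\max(k-2,0)$ and $h=n^{-1/(2r+7)}$, so that $a_n=h^2$. Choose $\vartheta\in C_c^\infty(-1,1)$ with $\vartheta^{(k+1)}(0)=1$, and let

$$f_0(y)=e^{-y},\qquad u(y)=\varepsilon h^3\vartheta^{(k)}\Big(\frac{y-x}h\Big),\qquad f_1=f_0-u'.$$

For small $\varepsilon$ and large $n$, both densities lie in $\mathcal F_k$ and have mean $1$. They differ at $x$ by $\varepsilon h^2$.

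On $\operatorname{Re}s=-1/2$, both $\mathcal Lf_0$ and $s\mathcal Lu$ are $O(1/|s|)$. Hence (2.1) gives $|\gamma_1-\gamma_0|\le C|s|^{-r}|\mathcal Lu|$ on this line. The function $s^{-r}\mathcal Lu$ is the transform of $\varepsilon h^{3+r}\vartheta^{(k-r)}((y-x)/h)$. By Plancherel's theorem,

$$\int_0^\infty e^y(g_1-g_0)^2dy\le C\varepsilon^2h^{2r+7}=\frac{C\varepsilon^2}n.$$

Moreover $g_1=g_0$ on $[0,x/2]$, and $g_0(y)=y^{k-1}e^{-y}/(k-1)!\ge c\,e^{-y}$ for $y\ge x/2$. Thus $n\int(g_1-g_0)^2/g_0\le C\varepsilon^2$. For small $\varepsilon$ the laws of the two samples are at total variation distance at most $1/2$. The two-point testing inequality completes the proof. □

## References

[1] Asgharian, M. and Wolfson, D. B. (2005). Asymptotic behavior of the unconditional NPMLE of the length-biased survivor function from right censored prevalent cohort data. *Ann. Statist.* **33**, 2109–2131.

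[2] Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27**, 1115–1122.

[3] Buchmann, B. and Grübel, R. (2003). Decompounding: an estimation problem for Poisson random sums. *Ann. Statist.* **31**, 1054–1074.

[4] Cox, D. R. (1962). *Renewal Theory*. Methuen, London.

[5] Cox, D. R. (1969). Some sampling problems in technology. In *New Developments in Survey Sampling*, 506–527. Wiley, New York.

[6] Gill, R. D. and Keiding, N. (2010). Product-limit estimators of the gap time distribution of a renewal process under different sampling patterns. arXiv:1003.0182.

[7] Gripenberg, G., Londen, S.-O. and Staffans, O. (1990). *Volterra Integral and Functional Equations*. Cambridge University Press.

[8] Kulikov, V. N. and Lopuhaä, H. P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Ann. Statist.* **34**, 742–768.

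[9] Lau, K.-S. and Rao, C. R. (1982). Integrated Cauchy functional equation and characterizations of the exponential law. *Sankhyā A* **44**, 72–90. (This paper treats nonnegative solutions of equations such as $\chi(x)=2E\chi(x+X_1)$. Step 3 of Theorem 4.1 with $k=2$ finds the signed solutions in $L^2(G)$.)

[10] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

[11] Mnatsakanov, R. M. and Ruymgaart, F. H. (2006). On moment-density estimation in some biased models. *IMS Lecture Notes Monogr. Ser.* **49**, 322–333.

[12] Moore, P. G. (1954). Spacing in plant populations. *Ecology* **35**, 222–227.

[13] Patil, S. A., Burnham, K. P. and Kovner, J. L. (1979). Nonparametric estimation of plant density by the distance method. *Biometrics* **35**, 597–604.

[14] Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.

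[15] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[16] van Es, B., Klaassen, C. A. J. and Oudshoorn, K. (2000). Survival analysis under cross-sectional sampling: length bias and multiplicative censoring. *J. Statist. Plann. Inference* **91**, 295–312.

[17] Vardi, Y. and Zhang, C.-H. (1992). Large sample study of empirical distributions in a random-multiplicative censoring model. *Ann. Statist.* **20**, 1022–1039.

[18] Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica* **3**, 501–515.
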